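\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\curl}{\mathrm{curl}}
\newcommand{\dvg}{\mathrm{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mX}{\mathcal{X}}

\title[Direct solvers in $H(\curl)$ and $H(\dvg)$]{Fast direct solvers in $H(\curl)$ and $H(\dvg)$ for piecewise constant tensors on uniformly refined meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider N\'ed\'elec and Raviart--Thomas--N\'ed\'elec elements of fixed degree on uniform refinements, with $N$ elements, of a fixed mesh of tetrahedra or parallelepipeds. Both coefficients are arbitrary tensors, constant on each coarse element, and the discrete problem is only assumed to be nonsingular. We prove that, in exact arithmetic, every right-hand side can be solved for in $O(N\log N)$ operations, after a randomized setup of $O(N^{4/3}\log^4N)$ expected operations. The bounds do not depend on jumps, anisotropy, element shapes or, for indefinite problems, the wave number. Up to logarithmic factors they persist when the coefficients jump across fixed Lipschitz surfaces that the mesh does not resolve. In two dimensions the total cost is nearly linear. Numerical stability is not addressed.
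\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d=2,3$, be a polyhedral domain, and let $\mX$ be either $\curl$ or $\dvg$. We study the form
\begin{equation}\label{eq:form}
\mathcal A(u,v):=(\alpha u,v)+(\beta\,\mX u,\mX v)
\end{equation}
on the space of square integrable fields $u$ for which $\mX u$ is square integrable. The coefficients $\alpha$ and $\beta$ are piecewise constant matrices of the appropriate sizes. Restricting \eqref{eq:form} to a N\'ed\'elec or Raviart--Thomas--N\'ed\'elec space on a uniformly refined mesh with $N$ elements gives a linear system
\begin{equation}\label{eq:system}
Au=f .
\end{equation}
Positive definite coefficients arise in eddy current and porous media computations. Negative or complex $\alpha$ gives the time-harmonic Maxwell and acoustic equations. We ask how fast \eqref{eq:system} can be solved if the bound may not depend on the coefficients at all.

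For constant positive scalars $\alpha,\beta$, multigrid \cite{AFW} and auxiliary space methods \cite{HX} are of optimal order, uniformly in $\alpha/\beta$. Tomar \cite{Tomar} obtained this for an algebraic multilevel iteration (AMLI, see \cite{AV}) in two-dimensional $H(\curl)$ and three-dimensional $H(\dvg)$, on square and cubic meshes. His analysis uses the fact that all macro-element matrices on one level coincide. Jumps aligned with the coarsest mesh are treated there numerically. Kraus et al.\ \cite{KLLMZ} point out that uniform convergence of the known multigrid methods in $H(\dvg)$ is open for anisotropic tensors and for jumps not aligned with the coarsest mesh. Indefinite problems lie outside this theory.

The cost of a direct method does not depend on the size of the coefficients. Fourier solvers \cite{Hockney} take $O(N\log N)$ operations, but require a separable problem. Capacitance matrix methods \cite{BDGG,OW} reach other geometries at the price of a dense boundary system. For positive definite problems in three dimensions, nested dissection \cite{George,LRT} takes $O(N^{4/3})$ operations per right-hand side. Its setup takes $O(N^{2\omega/3})$ operations, where $2<\omega\le3$ is the exponent of the matrix multiplication algorithm used. To our knowledge, these are the best earlier bounds that are uniform in the tensors. Methods based on low rank approximation \cite{GM,FMP} are faster, but their estimates depend on ellipticity constants or on the wave number. The sweeping preconditioner \cite{EY} for the Helmholtz equation has setup cost $O(N^{4/3})$ and application cost $O(N\log N)$, but its small iteration counts are an experimental observation.

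In this paper we prove these two exponents for an exact solver, assuming only that $A$ is nonsingular. For a fixed number of coarse elements and a fixed polynomial degree, Theorem~\ref{thm:main} gives the following orders of operation counts.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & jumps on the coarse mesh & jumps on fixed surfaces\\
\hline
$d=3$, each right-hand side & $N\log N$ & $N\log^{5/2}N$\\
$d=3$, setup (expected) & $N^{4/3}\log^4N$ & $N^{4/3}\log^6N$\\
$d=2$, total & $N\log^2N$ & $N\log^4N$\\
\hline
\end{tabular}
\end{center}
Thus, after the setup, a three-dimensional Maxwell problem on a polyhedron made of arbitrary anisotropic materials has the same order of cost as a Fourier solve of Poisson's equation on a cube.

The method is not of optimal order: logarithmic factors remain, and the three-dimensional setup is superlinear. We count exact operations on complex numbers, including conjugation and zero tests, with roots of unity and random integers available at unit cost. No claim is made about floating point arithmetic.

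The proof reduces \eqref{eq:system} to a system of order $m\approx N^{2/3}$ on the interfaces. We show that, for every stencil, this system can be multiplied by a vector exactly in $O(m\log^2m)$ operations. Such a matrix has an inverse that can be applied in $O(m^{3/2}\log m)$ operations, and $m^{3/2}\approx N$.

Several of the ingredients are known. The reduction is a rectangular variant of the capacitance matrix method. Partial evaluation of Fourier solvers goes back at least to \cite{Banegas}, and fast summation of fractions was used for Cauchy matrices in \cite{Gerasoulis}. The block Krylov representation of the inverse is due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{EGGSV6,EGGSV7}. We include its proof in the positive definite case, in a form that keeps track of logarithms. The contribution here is the reduction, valid for every nonsingular system with piecewise constant stencils, and the resulting complexity bounds.

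Section~\ref{sec:fem} describes the discretization and isolates the property of $A$ that is used. Section~\ref{sec:red} constructs the solver and proves the main results. Section~\ref{sec:alg} summarizes the algorithm, and Section~\ref{sec:con} concludes. The appendix shows that, for the general class of stencil systems treated here, a setup exponent below $4/3$ would yield a subquadratic solver for all sparse linear systems.

\section{Finite element discretization}\label{sec:fem}

\subsection{Uniformly refined meshes}\label{sec:mesh}
Consider the linear forms
\[
\Lambda:=\{x_i:1\le i\le d\}\cup\{x_i-x_j:1\le i<j\le d\}.
\]
The hyperplanes $\ell(x)\in\Z$, $\ell\in\Lambda$, cut $\R^d$ into the Freudenthal triangulation. The hyperplanes $x_i\in\Z$ cut it into cubes. Both lattice meshes are invariant under $\Z^d$.

Let $\mT_0$ be a conforming mesh of $\Omega$ with $J$ nondegenerate simplices, or $J$ parallelepipeds, of arbitrary shape. Let $n=2^L$. Write each coarse element as an affine image of
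\[
\hat T=\{n\ge x_1\ge\dots\ge x_d\ge0\}\qquad\text{or}\qquad\hat T=[0,n]^d .
\]
The images of the lattice mesh form the $L$ times refined mesh $\mT_h$, which has $N=Jn^d$ elements. For simplices this is the usual regular refinement \cite{Bey}, with any ordering of the vertices.

On $\mT_h$ we take the N\'ed\'elec or Raviart--Thomas--N\'ed\'elec space of a fixed degree. Essential conditions may be imposed on any set of boundary faces. Each basis function belongs to a mesh entity (an edge, a face or an element), and is supported on the elements containing that entity.

In lattice coordinates, attach each entity to its componentwise smallest vertex. Every lattice point then carries the same number $r$ of basis functions. For the lowest order on tetrahedra, $r=7$ in $H(\curl)$ and $r=12$ in $H(\dvg)$. Inside a coarse element we use the Piola images of a translation invariant basis.

\subsection{Piecewise constant stencils}
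A \emph{lattice cell of width $s$} is a set
\[
P=\{x\in\Z^d: c_\ell\le\ell(x)\le c_\ell'\ \text{ for all }\ell\in\Lambda\},\qquad c_\ell,c'_\ell\in\Z,
\]
that is contained in a translate of $[0,s)^d$, where $s\ge1$ is an integer. With $B:=\{-1,0,1\}^d$ we put
\[
P^+:=P+B,\qquad P^\circ:=\{x:x+B\subset P\},\qquad P^{\circ\circ}:=(P^\circ)^\circ .
\]

\begin{definition}\label{def:stencil}
A square matrix $A$ has \emph{piecewise constant stencils} if its index set contains disjoint subsets, called patches, with the following properties. Each patch is identified with $P\times\{1,\dots,r\}$ for a lattice cell $P$ of width $s_P$, and:
\begin{enumerate}
\item[(a)] There are matrices $a_y\in\C^{r\times r}$, depending on the patch, such that
\[
(Au)(x)=\sum_{y\in B}a_y\,u(x+y)\qquad\text{for all $u$ and all }x\in P^\circ .
\]
These rows are called \emph{regular}. All other rows of $A$ are \emph{exceptional}.
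\item[(b)] Exceptional rows vanish in the columns that belong to $P^{\circ\circ}$.
\end{enumerate}
Unknowns outside all patches are called \emph{loose}. If the exceptional rows have $e$ nonzero entries in total, the \emph{surface size} and the \emph{volume} are
\[
m:=2+e+\sum_P s_P^{d-1},\qquad V:=m+\sum_Ps_P^d .
\]
\end{definition}

If $A$ is nonsingular, no row or column vanishes. Hence there are at most $m$ exceptional rows and at most $m$ loose unknowns. From now on, implied constants depend only on $d$ and $r$ unless stated otherwise.

\begin{lemma}\label{lem:resolved}
Let $\alpha$ and $\beta$ be constant on each element of $\mT_0$. Then the matrix in \eqref{eq:system} has piecewise constant stencils, with $m=O(Jn^{d-1})$ and $V=O(N)$.
\end{lemma}

\begin{proof}
For each coarse element let $P$ consist of the interior lattice points of $\hat T$. This is a lattice cell of width $n$, and the basis functions attached to $P$ are supported in the coarse element.

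The affine Piola transformation turns \eqref{eq:form} into a form of the same type with constant coefficients on $\hat T$. So the entries that couple two points of $P$ depend only on their difference. Interacting basis functions are attached to vertices of a common fine element, hence to points that differ by a vector in $B$. This proves (a) and (b).

Only fine elements with a vertex outside $P^\circ$ contribute to exceptional rows. Each coarse element contains $O(n^{d-1})$ of them, and each contributes $O(1)$ entries.
\end{proof}

We next allow jumps that no mesh resolves. Let $\Gamma\subset\overline\Omega$ be a closed set containing the boundaries of all coarse elements. For each coarse element let $\hat\Gamma\subset\hat T$ be the preimage of $\Gamma$. Assume that
\begin{equation}\label{eq:box}
\text{$\hat\Gamma$ meets at most $C_\Gamma(n/s)^{d-1}$ closed dyadic cubes of side $s$,}\qquad s=1,2,4,\dots,n .
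\end{equation}
A finite union of Lipschitz images of $[0,1]^{d-1}$ satisfies \eqref{eq:box} with $C_\Gamma$ independent of $L$. The pieces may touch or cross in any way.

\begin{lemma}\label{lem:unresolved}
Assume \eqref{eq:box}, and let $\alpha$ and $\beta$ be constant on each connected component of $\Omega\setminus\Gamma$. The element matrices of the fine elements that meet $\Gamma$ may be arbitrary. Then $A$ has piecewise constant stencils, with $m=O(n^{d-1}\log 2n)$ and $V=O(N)$. The constants also depend on $J$ and $C_\Gamma$.
\end{lemma}

\begin{proof}
In each $\hat T$ take the maximal closed dyadic cubes of side at least one that lie in $\hat T\setminus\hat\Gamma$. The coefficients are constant on each of them. Their interior lattice points define patches, and (a) and (b) follow as before.

Since $\partial\hat T\subset\hat\Gamma$, the parent of a maximal cube meets $\hat\Gamma$. So there are at most $2^dC_\Gamma(n/2s)^{d-1}$ maximal cubes of side $s$, and $\sum s^{d-1}=O(n^{d-1}\log2n)$ over all of them. Also $\sum s^d\le n^d$.

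A fine element that contributes to an exceptional row lies either in a unit cube meeting $\hat\Gamma$, or within bounded distance of the boundary of a maximal cube. This bounds $e$.
\end{proof}

\section{Reduction to the interfaces}\label{sec:red}

In this section $A$ is any nonsingular matrix with piecewise constant stencils, given together with its patches.

\subsection{Local fundamental solutions}\label{sec:fund}
The symbol of a patch is the Laurent polynomial $a(z):=\sum_{y\in B}a_yz^y$, where $z^y=z_1^{y_1}\cdots z_d^{y_d}$. It may be singular on the unit torus, or even everywhere. We first remove both difficulties.

\begin{lemma}\label{lem:symbol}
Let $P$ be a patch of width $s$.
\begin{enumerate}
\item[(i)] If $\det a(z)\equiv0$, then $|P|=O(s^{d-1})$.
\item[(ii)] Otherwise one can compute, in $O(1)$ operations, a vector $\theta\in(0,\infty)^d$ such that $a(\theta\zeta)$ is invertible whenever $|\zeta_1|=\dots=|\zeta_d|=1$. Here $\theta\zeta$ is the componentwise product.
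\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Cramer's rule there is a nonzero vector of Laurent polynomials $\hat u(z)=\sum_xu(x)z^{-x}$, with exponents in $[-r,r]^d$, such that $a\hat u=0$. This means that $\sum_ya_yu(x+y)=0$ for every $x\in\Z^d$.

Suppose that a translate of $u$ is supported in $P^{\circ\circ}$. Then it is annihilated by the regular rows because of (a), and by the exceptional rows because of (b). This contradicts the nonsingularity of $A$. Hence every $x\in P$ is within distance $r+2$, in the maximum norm, of a lattice point outside $P$. For some $\ell\in\Lambda$, the value $\ell(x)$ is then within $2r+4$ of $c_\ell$ or $c'_\ell$. So $P$ lies in $O(1)$ hyperplanes, each containing at most $s^{d-1}$ of its points.

(ii) Write $\det a(z)=\sum_y\gamma_yz^y$, summing over nonzero coefficients. All exponents lie in $[-r,r]^d$. With $w_i=(2r+1)^{i-1}$ the integers $w\cdot y$ are distinct. Let $y^*$ give the largest, and put
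\[
\tau:=\sum_y\bigl(1+|\gamma_y/\gamma_{y^*}|^2\bigr),\qquad\theta_i:=\tau^{w_i}.
\]
Then
\[
|\det a(\theta\zeta)|\ge|\gamma_{y^*}|\,\tau^{w\cdot y^*}\Bigl(1-\tau^{-1}\sum_{y\ne y^*}|\gamma_y/\gamma_{y^*}|\Bigr)>0 .\qedhere
\]
\end{proof}

We discard the patches of type (i). Their unknowns become loose and their rows exceptional. The other patches still satisfy (a) and (b), and $m$ and $V$ grow by at most a constant factor.

For each remaining patch let $S$ be the least power of two with $S\ge s_P+2$, and let $\mathbb U_S$ be the set of $S$th roots of unity. Define
\begin{equation}\label{eq:green}
g(x):=S^{-d}\sum_{\zeta\in\mathbb U_S^d}(\theta\zeta)^x\,a(\theta\zeta)^{-1},\qquad x\in\Z^d .
\end{equation}
By orthogonality of characters,
\begin{equation}\label{eq:delta}
\sum_{y\in B}a_y\,g(x+y)=\sum_{y\in B}g(x+y)\,a_y=\delta_{x,0}\,I\qquad\text{for }|x|_\infty<S .
\end{equation}
For a source $v:P^+\to\C^r$ put
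\[
(G_Pv)(x):=\sum_{x'\in P^+}g(x-x')\,v(x'),\qquad x\in P .
\]
Apart from the diagonal scalings $\theta^{x}$ and $\theta^{-x'}$, this is a convolution on $(\Z/S\Z)^d$. The fast Fourier transform (FFT) evaluates it in $O(S^d\log S)$ operations.

\subsection{Two-level splitting}
Let $G$ be the rectangular block diagonal matrix formed by the $G_P$ and by the identity on the loose unknowns. Split a source as $v=(v_1,v_2)$, where $v_1$ collects the values on the sets $P^\circ$. Split $f=(f_1,f_2)$ into regular and exceptional rows.

\begin{lemma}\label{lem:split}
With respect to these splittings,
\begin{equation}\label{eq:split}
AG=\begin{bmatrix}I&0\\K_0&K\end{bmatrix},
\end{equation}
and $K$ has full row rank. Consequently $W:=KK^*$ is Hermitian positive definite, of order at most $m$, and
\begin{equation}\label{eq:solution}
A^{-1}f=G\begin{bmatrix}f_1\\K^*W^{-1}(f_2-K_0f_1)\end{bmatrix}.
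\end{equation}
\end{lemma}

\begin{proof}
For $x\in P^\circ$, property (a) and the first identity in \eqref{eq:delta} give $(AGv)(x)=v(x)$. This proves \eqref{eq:split}.

Next we show that $G_P$ is onto. Extend a given $u:P\to\C^r$ by zero, and put $v(x'):=\sum_ya_yu(x'+y)$. Then $v$ is supported in $P^+$. For $x\in P$ the second identity in \eqref{eq:delta} gives
\[
(G_Pv)(x)=\sum_{x''\in P}\ \sum_{y\in B}g(x-x''+y)\,a_y\,u(x'')=u(x).
\]
Thus $G$ is onto, and so is $AG$. In particular, every vector $(0,f_2)$ equals $AGv$ for some $v$. By \eqref{eq:split}, $v_1=0$ and $Kv_2=f_2$. So $K$ has full row rank. Formula \eqref{eq:solution} follows on multiplying its right-hand side by $A$.
\end{proof}

\begin{remark}
The extra sources on $P^+\setminus P$ are what makes $G_P$ onto. Because of them, no local Dirichlet or exterior problem has to be solvable. In particular, resonances of individual patches do no harm.
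\end{remark}

\subsection{Local analysis}
Multiplying by $K$ with a full FFT on every patch would cost $O(V\log m)$ operations. However, only sources and values near the faces of the patches are involved.

\begin{lemma}\label{lem:plane}
Let $F$ be a quotient of two scalar Laurent polynomials of degree $O(1)$, whose denominator has no zero on $\mathbb U_S^d$. Consider the convolution on $(\Z/S\Z)^d$ given by
\[
w(x)=S^{-d}\sum_{\zeta\in\mathbb U_S^d}\zeta^xF(\zeta)\sum_{x'}\zeta^{-x'}v(x').
\]
Let $\ell,\ell'\in\Lambda$ and $c,c'\in\Z$. After $O(S^d)$ preliminary operations, for any $v$ supported on $\{\ell\equiv c\}$ the restriction of $w$ to $\{\ell'\equiv c'\}$ can be computed in $O(S^{d-1}\log^2S)$ operations.
\end{lemma}

\begin{proof}
With $x_0:=0$, the forms in $\Lambda$ correspond to the edges of the complete graph on $\{0,\dots,d\}$. Any one or two edges lie in a spanning tree, and the forms of a spanning tree are unimodular coordinates on $\Z^d$. There are finitely many such changes of coordinates, and they preserve the hypothesis on $F$. So we may assume that $\ell=x_1$, and that $\ell'=x_1$ or $\ell'=x_2$.

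Let $\tilde v(\zeta_2,\dots,\zeta_d)$ be the Fourier transform of $v(c,\cdot)$. It costs $O(S^{d-1}\log S)$ operations.

If $\ell'=x_1$, then $w(c',\cdot)$ is the inverse transform of $\tilde v$ times the multiplier $S^{-1}\sum_{\zeta_1}\zeta_1^{c'-c}F(\zeta)$. This multiplier is tabulated beforehand.

If $\ell'=x_2$, write $\eta=(\zeta_3,\dots,\zeta_d)$ and $\xi=(x_3,\dots,x_d)$. Then
\[
w(x_1,c',\xi)=S^{-d}\sum_{\zeta_1,\eta}\zeta_1^{x_1-c}\eta^{\xi}R_\eta(\zeta_1),\qquad
R_\eta(z):=\sum_{\zeta_2\in\mathbb U_S}\zeta_2^{c'}\,\tilde v(\zeta_2,\eta)\,F(z,\zeta_2,\eta).
\]
For fixed $\eta$, the function $R_\eta$ is a sum of $S$ rational functions of $z$ of bounded degree. Add them in pairs along a binary tree, without cancelling common factors. With FFT multiplication of polynomials, each of the $\log_2S$ levels costs $O(S\log S)$ operations.

The result is a quotient of two polynomials of degree $O(S)$. Its denominator is the product of the individual denominators, so it has no zero on $\mathbb U_S$. Reduce both polynomials modulo $z^S-1$, evaluate them on $\mathbb U_S$ by FFT, and divide. There are $S^{d-2}$ values of $\eta$. One inverse FFT in $d-1$ variables finishes the computation.
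\end{proof}

\begin{lemma}\label{lem:matvec}
After $O(V)$ preliminary operations, each of $K$, $K^*$ and $W$ can be multiplied by a vector in $O(m\log^2m)$ operations.
\end{lemma}

\begin{proof}
The vector $Kv_2$ consists of the exceptional rows of $AG(0,v_2)$. On a patch, the source is supported in $P^+\setminus P^\circ$. By (b), only the values of $G_Pv$ on $P\setminus P^{\circ\circ}$ are needed. At every point of these two sets, some $\ell\in\Lambda$ is within $4$ of $c_\ell$ or $c'_\ell$. So both sets are covered by $O(1)$ hyperplanes $\{\ell=c\}$.

Assign each source point to one of these hyperplanes. Apply Lemma~\ref{lem:plane} to each pair of hyperplanes and each entry of $a(\theta\zeta)^{-1}$, with the diagonal scalings before and after. Summed over the patches, this costs $O(m\log^2m)$ operations. Multiplication by the exceptional rows costs $O(m)$ more.

For $K^*$ the two sets exchange roles, and the symbol becomes $a(\theta\zeta)^{-*}$. Since $\bar\zeta_i=\zeta_i^{-1}$, its entries again satisfy the hypothesis of Lemma~\ref{lem:plane}.
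\end{proof}

\subsection{Inversion of the interface matrix}
We now use nothing about $W$ except positive definiteness and fast multiplication. The first lemma is the positive definite case of a result in \cite{EGGSV7}.

\begin{lemma}\label{lem:krylov}
Let $W$ be Hermitian positive definite of order $bt$. Put
\[
D=\diag(\delta_1I_b,\dots,\delta_tI_b),\qquad \widetilde W=DWD,\qquad U=[I_b,\dots,I_b]^T,
\]
and $Y=[U,\widetilde WU,\dots,\widetilde W^{t-1}U]$. Then $\det Y$ is a nonzero polynomial in $\delta_1,\dots,\delta_t$ of degree at most $bt^2$.
\end{lemma}

\begin{proof}
The degree is at most $\sum_{i<t}2ib\le bt^2$. We show by induction on $t$ that $Y$ is nonsingular for some positive $\delta_j$. For $t=1$ we have $Y=I$.

Let $t>1$. Let $\Sigma$ be the Schur complement of the leading $b\times b$ block $W_{11}$, and let $U'$ consist of $t-1$ identity blocks. By induction there is a positive scaling $D'$ such that, with $C=D'\Sigma D'$, the matrix $Y'=[U',CU',\dots,C^{t-2}U']$ is nonsingular. Take $D=\diag(I_b,\varepsilon D')$. As $\varepsilon\to0$,
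\[
\widetilde W\to\diag(W_{11},0),\qquad\varepsilon^2\widetilde W^{-1}\to\diag(0,C^{-1}).
\]
By the first limit, the spectral projector of the $b$ largest eigenvalues tends to $\diag(I_b,0)$. Hence there are unitary matrices $R_\varepsilon\to I$ with
\[
R_\varepsilon^*\widetilde WR_\varepsilon=\diag(W_\varepsilon,\varepsilon^2C_\varepsilon).
\]
The two limits give $W_\varepsilon\to W_{11}$ and $C_\varepsilon\to C$.

In $R_\varepsilon^*Y$, divide block column $i$ by $\varepsilon^{2i}$ for $i=0,\dots,t-1$, and multiply the first block row by $\varepsilon^{2(t-1)}$. The resulting matrix tends to
\[
\begin{bmatrix}0&W_{11}^{t-1}\\Y'&C^{t-1}U'\end{bmatrix},
\]
which is nonsingular. So $Y$ is nonsingular for small $\varepsilon>0$.
\end{proof}

We use the following result of Morf and of Bitmead and Anderson \cite{Morf,BA}, see also \cite[Chapter~5]{Pan}. Let $T\in\C^{k\times k}$, let $Z_1$ be the down-shift by one position, and let $T-Z_1TZ_1^T$ be given as a sum of $\rho$ matrices of rank one. Then, in $O(\rho^2k\log^2k)$ operations, one can either detect that $T$ is singular, or compute a representation of $T^{-1}$ that is applied to a vector in $O(\rho k\log k)$ operations. No assumption on leading minors is needed, since the algorithm may be applied to $T^*T$.

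\begin{lemma}\label{lem:inverse}
Let $W$ be Hermitian positive definite of order $k\ge2$. Suppose that it can be multiplied by a vector in $\mu$ operations, where $k\le\mu=O(k^2)$. After a setup of $O(k\mu\log^2k)$ expected operations, $W^{-1}$ can be applied exactly to any vector in $O(k\sqrt\mu)$ operations.
\end{lemma}

\begin{proof}
Let $b=\lceil\sqrt\mu\,\rceil$ and $t=\lceil k/b\rceil$. Pad $W$ with an identity block to order $bt=O(k)$. Choose $\delta_1,\dots,\delta_t$ independently and uniformly from $\{1,\dots,2bt^2\}$. By Lemma~\ref{lem:krylov} and the Schwartz--Zippel lemma \cite{Schwartz}, $Y$ is nonsingular with probability at least $1/2$. The matrix
\[
H:=Y^*\widetilde WY=(h_{i+j})_{0\le i,j<t},\qquad h_i:=U^*\widetilde W^{i+1}U,
\]
is block Hankel with Hermitian blocks. It is nonsingular exactly when $Y$ is, and then
\begin{equation}\label{eq:Winv}
W^{-1}=DYH^{-1}Y^*D .
\end{equation}
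The matrix $Y$ is never stored. A product with $Y^*$, or with $Y$ by Horner's rule, takes $t-1$ products with $\widetilde W$. Its cost is $O(t\mu)=O(k\sqrt\mu)$.

It remains to apply $X:=H^{-1}$. We derive a formula of Gohberg--Semencul type, cf.\ \cite{LCC}. Let $Z$ be the down-shift by one block, and put
\[
E=\begin{bmatrix}I_b\\0\\\vdots\\0\end{bmatrix},\qquad
Q=\begin{bmatrix}0\\h_0\\\vdots\\h_{t-2}\end{bmatrix},\qquad
\Phi=XQ,\qquad\Psi=XE .
\]
Comparing blocks gives $ZH-HZ^T=QE^*-EQ^*$. Therefore
\[
Z^TX=XZ-(\Phi\Psi^*-\Psi\Phi^*),
\]
and by induction on $i$,
\[
(Z^T)^iX=XZ^i-\sum_{l=0}^{i-1}(Z^T)^{i-1-l}(\Phi\Psi^*-\Psi\Phi^*)Z^l .
\]
Multiply by $E^*$ on the left and by a vector $y$ on the right. With blocks numbered from $0$, this gives
\begin{equation}\label{eq:GS}
\begin{gathered}
p_l=\sum_{j=0}^{t-1-l}\Phi_{j+l}^*\,y_j,\qquad q_l=\sum_{j=0}^{t-1-l}\Psi_{j+l}^*\,y_j,\\
(Xy)_i=q_i-\sum_{l=0}^{i-1}\bigl(\Phi_{i-1-l}\,q_l-\Psi_{i-1-l}\,p_l\bigr).
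\end{gathered}
\end{equation}
These are four convolutions of a fixed sequence of $b\times b$ matrices with a sequence of $b$-vectors. We store the Fourier transforms, of length $O(t)$, of the matrix sequences. Each convolution then needs $O(b)$ scalar FFTs and $O(t)$ products of a matrix with a vector. The cost is $O(bt\log2t+tb^2)=O(k\sqrt\mu)$.

Finally we count the setup. The blocks $h_0,\dots,h_{2t-2}$ require $O(tb)$ products with $\widetilde W$, that is, $O(k\mu)$ operations. After permuting its rows and columns, $H$ becomes a $b\times b$ array $T$ of Toeplitz matrices of order $t$. Then $T-Z_1TZ_1^T$ is supported in $b$ rows and $b$ columns, so $\rho\le2b$. The quoted result tests $H$ for singularity and yields the $2b$ columns of $\Phi$ and $\Psi$ in $O(b^2k\log^2k)$ operations. This also covers the stored transforms. If $H$ is singular, we draw the $\delta_j$ again. The expected number of trials is at most two.
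\end{proof}

\subsection{Complexity estimates}
We first state the algebraic result.

\begin{theorem}\label{thm:alg}
Let $A$ be nonsingular with piecewise constant stencils, of surface size $m$ and volume $V$. In exact arithmetic the following hold.
\begin{enumerate}
\item[(i)] A system $Au=f$ can be solved deterministically in $O(V\log m+m^2\log^2m)$ operations.
\item[(ii)] After a randomized setup of $O(V+m^2\log^4m)$ expected operations, every system $Au=f$ can be solved in $O((V+m^{3/2})\log m)$ operations.
\end{enumerate}
The computed solution is always exact. The constants depend only on $d$ and $r$.
\end{theorem}

\begin{proof}
We evaluate \eqref{eq:solution}. The vector $K_0f_1$ consists of the exceptional rows of $AG(f_1,0)$. So we need two products with $G$, of cost $O(V\log m)$, one product with $K^*$, and one solve with $W$.

By Lemma~\ref{lem:matvec}, a product with $W$ costs $\mu=O(m\log^2m)$. The conjugate gradient method terminates after at most $m$ steps, which gives (i). For (ii), pad $W$ to order $m$ and apply Lemma~\ref{lem:inverse}.
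\end{proof}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:system} for N\'ed\'elec or Raviart--Thomas--N\'ed\'elec elements of fixed degree on the mesh of Section~\ref{sec:mesh}, with $J$ coarse and $N\ge2$ fine elements. Let $\alpha,\beta$ be complex matrices, constant on each coarse element, and let $A$ be nonsingular. In exact arithmetic the following hold, with constants that depend only on the degree.
\begin{enumerate}
\item[(i)] For $d=3$, after a setup of $O(J^{2/3}N^{4/3}\log^4N)$ expected operations, \eqref{eq:system} is solved for any right-hand side in
\[
O(J^{1/2}N\log N)
\]
operations.
\item[(ii)] For $d=2$, \eqref{eq:system} is solved deterministically in $O(JN\log^2N)$ operations in total.
\end{enumerate}
Suppose instead that the coefficients are as in Lemma~\ref{lem:unresolved}, and that $A$ is nonsingular. Then the three bounds become $O(N^{4/3}\log^6N)$, $O(N\log^{5/2}N)$ and $O(N\log^4N)$, respectively, with constants that depend only on the degree, $J$ and $C_\Gamma$.
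\end{theorem}

\begin{proof}
By Lemma~\ref{lem:resolved}, $V=O(N)$ and $m=O(Jn^{d-1})$. For $d=3$ we have $N=Jn^3$, so
\[
m^{3/2}=O(J^{1/2}N),\qquad m^2=O(J^{2/3}N^{4/3}),
\]
and Theorem~\ref{thm:alg}(ii) applies. For $d=2$ we have $m^2=O(JN)$, and Theorem~\ref{thm:alg}(i) applies. In the setting of Lemma~\ref{lem:unresolved}, the bound for $m$ has an additional factor $\log N$.
\end{proof}

\begin{remark}
The matrix $A$ is nonsingular whenever $\alpha$ and $\beta$ are Hermitian positive definite. Theorem~\ref{thm:main} therefore covers all jumps between coarse elements, all strengths and directions of anisotropy, and all shapes of the coarse elements, for the two coefficients independently. With $\alpha=-\kappa^2\epsilon$, where $\epsilon$ is the permittivity, it covers the time-harmonic Maxwell equations for every wave number $\kappa$ at which the discrete problem is uniquely solvable.
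\end{remark}

\begin{remark}
Lemmas~\ref{lem:resolved} and~\ref{lem:unresolved} use only locality and translation invariance. The same bounds therefore hold for Lagrange and mixed elements of fixed degree, for instance in elasticity or Stokes flow, provided the matrix is nonsingular. Local boundary terms, such as impedance conditions, change only exceptional rows.
\end{remark}

\section{Algorithmic aspects}\label{sec:alg}

Algorithms~\ref{alg:setup} and~\ref{alg:solve} collect the steps of Theorem~\ref{thm:alg}(ii). None of the matrices $G$, $K$, $W$ and $Y$ is formed. The solution phase uses $O(V+m^{3/2}\log m)$ stored numbers. For a fixed three-dimensional coarse mesh with resolved jumps, this is $O(N\log N)$.

\begin{algorithm}[ht]
\caption{Setup}\label{alg:setup}
\begin{algorithmic}[1]
\State Discard the patches with $\det a\equiv0$. For the others, compute $\theta$ and tabulate $a(\theta\zeta)^{-1}$.
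\State Prepare the products with $K$, $K^*$ and $W$ as in Lemma~\ref{lem:matvec}.
\Repeat
\State Draw $D$ and compute $h_0,\dots,h_{2t-2}$.
\Until{$H$ is nonsingular}
\State Compute $\Phi$ and $\Psi$, and store the transforms needed in \eqref{eq:GS}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Solution of $Au=f$}\label{alg:solve}
\begin{algorithmic}[1]
\State $u_0=G(f_1,0)$ \Comment{FFT on each patch}
\State $\sigma=f_2-(Au_0)_2$ \Comment{residual on the interfaces}
\State $y=Y^*D\sigma$ \Comment{$t-1$ products with $W$}
\State $y\leftarrow H^{-1}y$ \Comment{formula \eqref{eq:GS}}
\State $v_2=K^*DYy$ \Comment{Horner's rule}
\State $u=u_0+G(0,v_2)$ \Comment{FFT on each patch}
\end{algorithmic}
\end{algorithm}

The weights $\theta^x$, the sums of fractions and the monomial Krylov basis can all be very badly conditioned. The algorithms establish operation counts and are not proposed for floating point use in this form. We report no numerical experiments.

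\section{Conclusion}\label{sec:con}

For nonsingular $H(\curl)$ and $H(\dvg)$ problems on uniform refinements of a fixed three-dimensional mesh, with tensors that are constant on the coarse elements, the inverse can be applied exactly in $O(N\log N)$ operations. No size, sign or shape parameter enters the bound, and fixed unresolved interfaces cost only logarithmic factors. Three questions remain open: whether the method has a numerically stable version, whether the logarithm can be removed, and whether the setup can be made nearly linear for the particular form \eqref{eq:form}.

\appendix
\section{The exponent of the setup}

We show that the exponent $4/3$ cannot be lowered for the whole class of Theorem~\ref{thm:alg} without progress on general sparse systems, even if only neighbouring lattice points are coupled. Augenstein \cite{Aug} found the same threshold for Maxwell's equations in general media. The systems below are not claimed to come from \eqref{eq:form}.

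\begin{proposition}
Let $\gamma\ge1$. Consider the nonsingular systems on boxes in $\Z^3$ that have $N$ unknowns, ten per lattice point, couplings of range one, and piecewise constant stencils of surface size $O(N^{2/3}\log N)$. Suppose that all of them can be solved in $O(N^\gamma)$ operations, setup included. Then every nonsingular system with $k$ nonzero entries can be solved in $O(k^{3\gamma/2})$ operations.
\end{proposition}

\begin{proof}
Introduce partial sums of long rows and copies of frequently used unknowns, and pad with an identity block. This gives an equivalent nonsingular system $Mx=f$ of order $n^2=O(k)$, with $n$ a power of two and at most three nonzero entries in each row and column. By K\"onig's edge colouring theorem, $M=\sum_{\nu=1}^3D_\nu\Pi_\nu$ with diagonal matrices $D_\nu$ and permutations $\Pi_\nu$.

Index the unknowns by $p\in\{0,\dots,n-1\}^2$. A Bene\v s network \cite{Benes} writes each $\Pi_\nu$ as a product of stages. A stage exchanges some pairs of indices that differ in one binary digit, and every digit is used at most twice, in a fixed order. Thus a stage has the form
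\[
x(p)\leftarrow x\bigl(p+\sigma(p)2^je_i\bigr),\qquad\sigma(p)\in\{-1,0,1\}.
\]
The colouring and the stages can be found in $O(n^3)$ operations.

For each $\nu$ use three components $u_\sigma$, $\sigma\in\{-1,0,1\}$. Realize a stage by $2^j$ lattice planes with the constant stencil
\[
u_\sigma(p,z)=u_\sigma(p+\sigma e_i,z-1),
\]
where values outside the box are zero. On one further plane, copy the component $u_{\sigma(p)}$ into all three. On the bottom plane all nine components equal $x$. On the top plane set a tenth component equal to $\sum_\nu D_\nu\Pi_\nu x$. Copy it vertically down to the bottom plane, and equate it there to $f$.

All unknowns except $x$ are determined by a unit triangular system, and eliminating them leaves $Mx=f$. So the lattice system is nonsingular. Its height is $\Theta(n)$, and its stencil is constant on each of $O(\log n)$ slabs. Hence $N=\Theta(n^3)$ and $m=O(n^2\log n)$, and the assumed solver finds $x$ in $O(n^{3\gamma})$ operations.
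\end{proof}

\begin{thebibliography}{99}

\bibitem{AFW} D.~N. Arnold, R.~S. Falk, R.~Winther, Multigrid in $H(\dvg)$ and $H(\curl)$, \emph{Numer. Math.} 85 (2000), 197--217.

\bibitem{Aug} Y.~Augenstein, Maxwell's equations are universal for sparse linear algebra, arXiv:2610.38913 (2026).

\bibitem{AV} O.~Axelsson, P.~S. Vassilevski, Algebraic multilevel preconditioning methods I, \emph{Numer. Math.} 56 (1989), 157--177.

\bibitem{Banegas} A.~Banegas, Fast Poisson solvers for problems with sparsity, \emph{Math. Comp.} 32 (1978), 441--446.

\bibitem{Benes} V.~E. Bene\v s, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}, Academic Press, 1965.

\bibitem{Bey} J.~Bey, Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes, \emph{Numer. Math.} 85 (2000), 1--29.

\bibitem{BA} R.~R. Bitmead, B.~D.~O. Anderson, Asymptotically fast solution of Toeplitz and related systems of linear equations, \emph{Linear Algebra Appl.} 34 (1980), 103--116.

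\bibitem{BDGG} B.~L. Buzbee, F.~W. Dorr, J.~A. George, G.~H. Golub, The direct solution of the discrete Poisson equation on irregular regions, \emph{SIAM J. Numer. Anal.} 8 (1971), 722--736.

\bibitem{EGGSV6} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, G.~Villard, Solving sparse rational linear systems, \emph{Proc. ISSAC 2006}, 63--70.

\bibitem{EGGSV7} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, G.~Villard, Faster inversion and other black box matrix computations using efficient block projections, \emph{Proc. ISSAC 2007}, 143--150.

\bibitem{EY} B.~Engquist, L.~Ying, Sweeping preconditioner for the Helmholtz equation: moving perfectly matched layers, \emph{Multiscale Model. Simul.} 9 (2011), 686--710.

\bibitem{FMP} M.~Faustmann, J.~M. Melenk, M.~Parvizi, $\mathcal H$-matrix approximability of inverses of FEM matrices for the time-harmonic Maxwell equations, arXiv:2103.14981 (2021).

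\bibitem{George} A.~George, Nested dissection of a regular finite element mesh, \emph{SIAM J. Numer. Anal.} 10 (1973), 345--363.

\bibitem{Gerasoulis} A.~Gerasoulis, A fast algorithm for the multiplication of generalized Hilbert matrices with vectors, \emph{Math. Comp.} 50 (1988), 179--188.

\bibitem{GM} A.~Gillman, P.~G. Martinsson, Fast and accurate numerical methods for solving elliptic difference equations defined on lattices, \emph{J. Comput. Phys.} 229 (2010), 9026--9041.

\bibitem{HX} R.~Hiptmair, J.~Xu, Nodal auxiliary space preconditioning in $H(\curl)$ and $H(\dvg)$ spaces, \emph{SIAM J. Numer. Anal.} 45 (2007), 2483--2509.

\bibitem{Hockney} R.~W. Hockney, A fast direct solution of Poisson's equation using Fourier analysis, \emph{J. ACM} 12 (1965), 95--113.

\bibitem{KLLMZ} J.~Kraus, R.~Lazarov, M.~Lymbery, S.~Margenov, L.~Zikatanov, Preconditioning of weighted $H(\dvg)$-norm and applications to numerical simulation of highly heterogeneous media, arXiv:1406.4455 (2014).

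\bibitem{LCC} G.~Labahn, D.~K. Choi, S.~Cabay, The inverses of block Hankel and block Toeplitz matrices, \emph{SIAM J. Comput.} 19 (1990), 98--123.

\bibitem{LRT} R.~J. Lipton, D.~J. Rose, R.~E. Tarjan, Generalized nested dissection, \emph{SIAM J. Numer. Anal.} 16 (1979), 346--358.

\bibitem{Morf} M.~Morf, Doubling algorithms for Toeplitz and related equations, \emph{Proc. IEEE ICASSP 1980}, 954--959.

\bibitem{OW} D.~P. O'Leary, O.~Widlund, Capacitance matrix methods for the Helmholtz equation on general three-dimensional regions, \emph{Math. Comp.} 33 (1979), 849--879.

\bibitem{Pan} V.~Y. Pan, \emph{Structured Matrices and Polynomials: Unified Superfast Algorithms}, Birkh\"auser, 2001.

\bibitem{Schwartz} J.~T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, \emph{J. ACM} 27 (1980), 701--717.

\bibitem{Tomar} S.~K. Tomar, Robust algebraic multilevel preconditioning in $H(\curl)$ and $H(\dvg)$, arXiv:1301.3269 (2013).

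\end{thebibliography}

\end{document}
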